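# A Contraction Proof of Event-Based Synchronization for Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Yan, Mo and Ishii on identical, controllable, single-input linear agents over a connected undirected graph. Under a bound on the Mahler measure of the system matrix, their event-based controller keeps the disagreement bounded in mean square. The initial disagreement must have finite covariance, and the noises must have bounded second moments but may be arbitrarily correlated. By completing one square, we show that each step of the disagreement dynamics is a contraction plus a mean square bounded perturbation. The triangle inequality then finishes the proof, with no martingales and no decomposition into modes. We also prove that the Riccati inequality defining the gain is solvable, using pole assignment and Parseval's identity.

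## 1. Introduction

Synchronization is a basic task in multi-agent systems, and for unstable agents it depends on how the instability compares with the connectivity of the network. For discrete-time single-input agents, You and Xie (2011) express this comparison through the Mahler measure of the system matrix and the eigenvalue ratio of the Laplacian. Their gain comes from a modified Riccati inequality, whose solvability threshold is known from control over lossy networks (Schenato et al., 2007). Yan, Yang, Mo and You (2021) use this gain to implement the Kalman filter in a sensor network.

To save communication, agents may transmit only when an event occurs. Yan, Mo and Ishii (2022a, Theorem 1) state that the same gain achieves mean square synchronization under event-triggering, even if the noises are correlated in time, across agents and with the states. Proofs appear in their extended paper (2022b). That analysis takes the solvability of the Riccati inequality as known and shows that the closed-loop matrix of each nonzero Laplacian eigenvalue is stable. It then treats the noises and events with a stochastic Lyapunov function and a convergence lemma for $c$-martingales.

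We prove the same theorem, for every admissible gain, with two simplifications. First, we place the states side by side in a matrix. The feedback is then a rank-one term, and one completed square gives a contraction for the whole network. Second, we propagate the root mean square of the disagreement rather than its square. No cross term between state, noise and triggering error ever appears, so no filtration, drift estimate or convergence lemma is needed. We also prove solvability directly, so that the argument quotes nothing from Riccati theory.

Several ingredients are borrowed. The completed square is a network version of the per-eigenvalue calculation of You and Xie (2011), also found in Yan, Mo and Ishii (2022b, Lemma 5). Treating the triggering error as a bounded input follows Seyboth et al. (2013). The solvability proof uses the pole reflection of minimum-energy control (see Braslavsky et al., 2007) and the known link between standard and modified Riccati equations (see Vargas and González, 2020). Our contribution is the resulting short, self-contained proof.

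## 2. Problem Formulation

Consider $m\ge2$ agents with real coefficient matrices,

$$
\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+L_iz_i(k), \tag{1}
$$

with state $\eta_i(k)\in\mathbb R^n$, input $u_i(k)\in\mathbb R$ and noise $z_i(k)$. Write

$$
\bar\eta(k)\triangleq\frac1m\sum_{i=1}^m\eta_i(k),\qquad \delta_i(k)\triangleq\eta_i(k)-\bar\eta(k).
$$

*Synchronization in the mean square sense* means that the following two conditions hold for all $k\ge0$.

1. **Consistency:** The control does not affect the average:
$$
\bar\eta(k+1)=S\bar\eta(k)+\frac1m\sum_{i=1}^m L_iz_i(k). \tag{2}
$$
2. **Consensus:** For some matrix $\Xi$ independent of $i$ and $k$,
$$
\operatorname{cov}(\delta_i(k))\le\Xi. \tag{3}
$$

**Assumption 1.** The pair $(S,B)$ is controllable. For each $i$, $\sup_k\mathbb E\|z_i(k)\|^2<\infty$ and $\mathbb E\|\delta_i(0)\|^2<\infty$.

Here $\|\cdot\|$ is the Euclidean norm. The assumption covers the zero-mean noises of bounded covariance in the original theorem, and it imposes no independence. The condition on $\delta_i(0)$ is implicit in that theorem, since it is (3) at $k=0$.

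The agents communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $\mathcal L$ is symmetric, satisfies $\mathcal L\mathbf 1=0$, and has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$. The *Mahler measure* $M$ of $S$ is the product of $|\lambda|$ over the eigenvalues of $S$ with $|\lambda|\ge1$, counted with multiplicity.

### 2.1 Triggering rule and controller

Let $\hat\eta_i(k)$ be the last state broadcast by agent $i$, propagated to time $k$ by $S$. Fix $c_0,c_1>0$ and $\varrho\in(0,1)$. Every agent broadcasts at time $0$, so $\hat\eta_i(0)=\eta_i(0)$. Afterwards it broadcasts when the prediction error reaches a threshold:

$$
\hat\eta_i(k)=
\begin{cases}
\eta_i(k), & \text{if } \|S\hat\eta_i(k-1)-\eta_i(k)\|^2\ge c_0+c_1\varrho^k,\\
S\hat\eta_i(k-1), & \text{otherwise.}
\end{cases} \tag{4}
$$

Given a gain $\Gamma\in\mathbb R^{1\times n}$, the input is

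$$
u_i(k)=\Gamma\sum_{j=1}^m a_{ij}\big(\hat\eta_j(k)-\hat\eta_i(k)\big). \tag{5}
$$

In both cases of (4), and at $k=0$, the error $\epsilon_i(k)\triangleq\hat\eta_i(k)-\eta_i(k)$ satisfies

$$
\|\epsilon_i(k)\|^2\le c_0+c_1. \tag{6}
$$

## 3. Performance Analysis

The gain is built from a positive definite solution $\mathcal P$ of

$$
\mathcal P-S^T\mathcal PS+(1-\zeta^2)\frac{S^T\mathcal PBB^T\mathcal PS}{B^T\mathcal PB}>0. \tag{7}
$$

We first prove the known fact that a solution exists. A reader who takes $\mathcal P$ as given may go straight to Theorem 1.

**Lemma 1.** *If $(S,B)$ is controllable and $0\le\zeta<1/M$, then (7) has a solution $\mathcal P>0$.*

**Proof.** Choose $t\in(0,1)$ with $\zeta^2M^2<t^n$. In the spectrum of $S$, replace each $\lambda$ with $|\lambda|\ge1$ by $t/\bar\lambda$. The resulting list is closed under conjugation and lies in the open unit disc. By pole assignment, it is the spectrum of $A=S-BK$ for some real row vector $K$.

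For $|s|=1\le|\lambda|$, we have

$$
|\lambda|^2\,|s-t/\bar\lambda|^2-t\,|s-\lambda|^2=(1-t)(|\lambda|^2-t)\ge0.
$$

Hence, on the unit circle, the function

$$
\prod_{|\lambda|\ge1}\frac{s-\lambda}{s-t/\bar\lambda}
=\frac{\det(sI-A-BK)}{\det(sI-A)}
=1-K(sI-A)^{-1}B
=1-\sum_{k\ge0}\frac{KA^kB}{s^{k+1}}
$$

has squared modulus at most $M^2/t^n$. Parseval's identity gives

$$
\zeta^2\Big(1+\sum_{k\ge0}(KA^kB)^2\Big)\le\frac{\zeta^2M^2}{t^n}<1.
$$

So, for small $\varepsilon>0$, the positive definite matrix

$$
\mathcal P\triangleq\sum_{k\ge0}(A^T)^k(K^TK+\varepsilon I)A^k
$$

satisfies $\zeta^2(1+b)\le1$, where $b\triangleq B^T\mathcal PB>0$. Equivalently, $1/(1+b)\le(1-\zeta^2)/b$.

Take $x\ne0$, and put $u=Kx$ and $v=B^T\mathcal PSx$. Since $\mathcal P=A^T\mathcal PA+K^TK+\varepsilon I$ and $Ax=Sx-Bu$,

$$
x^T(\mathcal P-S^T\mathcal PS)x>(1+b)u^2-2uv\ge-\frac{v^2}{1+b}\ge-(1-\zeta^2)\frac{v^2}{b}.
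$$

This is (7). $\square$

We now turn to the main theorem. When $\mu_2=\mu_m$, we read $1/0$ as $+\infty$.

**Theorem 1** (Yan, Mo and Ishii, 2022a). *Consider the network of Section 2 under Assumption 1. Suppose that $M<\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m}$, and take any $\zeta$ with*

$$
M<\zeta^{-1}\le\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m}. \tag{8}
$$

*Then (7) has a solution $\mathcal P>0$. For every such solution, the controller (4)–(5) with*

$$
\Gamma=h\,\frac{B^T\mathcal PS}{B^T\mathcal PB},\qquad h\triangleq\frac{2}{\mu_2+\mu_m},
$$

*achieves synchronization in the mean square sense.*

**Proof.** Existence is Lemma 1. Let $\mathcal P>0$ be any solution. Positive scaling preserves both (7) and $\Gamma$, so we may assume $B^T\mathcal PB=1$. Because (7) is strict, there is an $r\in(0,1)$ with

$$
S^T\mathcal PS-(1-\zeta^2)S^T\mathcal PBB^T\mathcal PS\le r^2\mathcal P. \tag{9}
$$

We measure $n\times m$ matrices in the norm $\|Y\|_{\mathcal P}\triangleq\sqrt{\operatorname{tr}(Y^T\mathcal PY)}$.

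*(1) Consistency.* Let $X,D,E,Z$ be the matrices whose $i$th columns are $\eta_i,\delta_i,\epsilon_i,L_iz_i$, respectively. We omit the time argument when it is $k$. Equations (1) and (5) read

$$
X(k+1)=SX-B\Gamma(X+E)\mathcal L+Z. \tag{10}
$$

Multiplying on the right by $\mathbf 1/m$ gives (2).

*(2) Consensus.* Let $J=I-\mathbf 1\mathbf 1^T/m$, so that $D=XJ$ and $J\mathcal L=\mathcal LJ=\mathcal L$. Multiplying (10) on the right by $J$ gives

$$
D(k+1)=(SD-hBy\mathcal L)+W,\qquad y\triangleq B^T\mathcal PSD,\quad W\triangleq ZJ-B\Gamma E\mathcal L. \tag{11}
$$

The row vector $y$ is orthogonal to $\mathbf 1$. On $\mathbf 1^\perp$, the symmetric matrix $I-h\mathcal L$ has norm $(\mu_m-\mu_2)/(\mu_m+\mu_2)$, which is at most $\zeta$ by (8). Completing the square and then applying (9) to each column of $D$, we obtain

$$
\begin{aligned}
\|SD-hBy\mathcal L\|_{\mathcal P}^2
&=\|SD\|_{\mathcal P}^2-2h\,y\mathcal Ly^T+h^2\|y\mathcal L\|^2\\
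&=\|SD\|_{\mathcal P}^2-\|y\|^2+\|y(I-h\mathcal L)\|^2\\
&\le\|SD\|_{\mathcal P}^2-(1-\zeta^2)\|y\|^2\;\le\; r^2\|D\|_{\mathcal P}^2.
\end{aligned}
$$

Thus, on every sample path,

$$
\|D(k+1)\|_{\mathcal P}\le r\|D(k)\|_{\mathcal P}+\|W(k)\|_{\mathcal P}. \tag{12}
$$

Put $d(k)\triangleq(\mathbb E\|D(k)\|_{\mathcal P}^2)^{1/2}$ and $\omega\triangleq\sup_k(\mathbb E\|W(k)\|_{\mathcal P}^2)^{1/2}$. Both $d(0)$ and $\omega$ are finite, by Assumption 1 and (6). The triangle inequality in $L^2$ holds whatever the correlations, and it turns (12) into $d(k+1)\le r\,d(k)+\omega$. By induction,

$$
d(k)\le\bar d\triangleq\max\Big\{d(0),\ \frac{\omega}{1-r}\Big\}\qquad\text{for all }k\ge0. \tag{13}
$$

Finally, $\delta_i\delta_i^T\le(\delta_i^T\mathcal P\delta_i)\,\mathcal P^{-1}$ by the Cauchy–Schwarz inequality. Therefore

$$
\operatorname{cov}(\delta_i(k))\le\mathbb E[\delta_i(k)\delta_i(k)^T]\le\bar d^{\,2}\,\mathcal P^{-1},
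$$

which is (3). $\square$

**Remark 1.** The proof uses the triggering rule only through (6). It therefore applies to any rule with uniformly bounded errors $\epsilon_i(k)$, which is the class of rules considered by Yan, Mo and Ishii (2022b).

## 4. Application to Distributed State Estimation

We indicate how (2) and (13) enter the estimator of Yan, Mo and Ishii (2022a). Suppose that a centralized estimate $\hat x(k)$ of a state $x(k)$ has bounded mean square error, and that it is given in the decomposed form

$$
\hat x(k)=\sum_{j=1}^mF_j\hat\xi_j(k),\qquad \hat\xi_j(k+1)=S\hat\xi_j(k)+\mathbf 1_nz_j(k),\qquad \hat\xi_j(0)=0,
$$

with real coefficients. Sensor $j$ computes the scalar $z_j(k)$ locally. Suppose also that $S$, $B$, $\Gamma$, the graph and the $z_j$ satisfy the hypotheses of Theorem 1.

Sensor $i$ stores blocks $\eta_{i,1},\dots,\eta_{i,m}$, all initially zero. For each $j$, the blocks $\eta_{1,j},\dots,\eta_{m,j}$ follow (1) and (5), with noise term $\mathbf 1_nz_j$ at sensor $j$ and zero elsewhere. Each sensor applies the triggering test to its stacked vector and outputs $\breve x_i=m\sum_jF_j\eta_{i,j}$.

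Every block obeys (6), so by Remark 1 both (2) and (13) hold for each $j$. By (2), the average of $\eta_{i,j}$ over $i$ equals $\hat\xi_j/m$. Hence

$$
\breve x_i(k)-\hat x(k)=m\sum_{j=1}^mF_j\Big(\eta_{i,j}(k)-\frac1m\sum_{l=1}^m\eta_{l,j}(k)\Big).
$$

The right side sums to zero over $i$, and it is bounded in mean square by (13). The local estimates therefore average to $\hat x(k)$, and each has bounded mean square error.

## 5. Numerical Example

The following example shows that the bound (13) can be attained in the limit. Take four scalar agents with $S=2$ and $B=L_i=1$ on a ring with unit weights, so that $\mu_2=2$ and $\mu_4=4$. With $\zeta=1/3$ and $\mathcal P=1$, we get $\Gamma=2/3$, and (9) holds with $r=2/3$. Let $c_0+c_1\le1/9$ and $X(0)=0$. For all $k$, let $Z(k)=\sigma\,[1,0,-1,0]$, where $\sigma=\pm1$ is a single fair random sign.

We claim that $E(k)=0$ and

$$
X(k)=3(1-r^k)\,\sigma\,[1,0,-1,0].
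$$

If this holds at time $k$, then (10) gives the formula for $X(k+1)$. Agents 2 and 4 stay at zero and are predicted exactly. Agents 1 and 3 have prediction errors of modulus $|3-4r^k|\ge1/3$, so they transmit. Thus $E(k+1)=0$, and the claim follows by induction.

Consequently $\omega=\sqrt2$, and $d(k)=3\sqrt2\,(1-r^k)$ tends to $\omega/(1-r)$.

## 6. Conclusion

For single-input agents on a connected undirected graph, we have derived the event-based synchronization theorem of Yan, Mo and Ishii from the pathwise inequality (12). The Mahler measure condition supplies the norm, a completed square gives the contraction, and the triangle inequality handles the triggering errors and correlated noises together.
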